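# On the Minimal Data Rate of Stochastic Control Systems and Its Dependence on the Filtration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-square stabilization, at a prescribed decay exponent, of linear Itô systems in $\mathbb R^n$ with constant coefficients and multiplicative noise. The initial state is uniformly distributed on a ball, and the controller learns about it only through a noiseless digital channel. We determine the minimal data rate when the controller observes the noise, and also when it does not but the encoder can look ahead. In both cases, whenever stabilization is possible, the rate is the same explicit function of the moment exponents of the exterior powers of the free flow. When the controller does not observe the noise and the encoder is causal, a finite rate suffices exactly for the feedback stabilizable systems, but its value can be larger. Under a controllability hypothesis that covers full actuation in the drift, it is at most $n$ times larger, and this factor is sharp. Under the same hypothesis, the rates agree for all decay exponents if and only if the Stratonovich coefficients generate an amenable Lie algebra.

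**Keywords.** Stochastic control system, stabilizability, data rate, filtration, multiplicative noise, amenability

**AMS subject classifications.** 93E15, 93D15, 93E03, 94A17

## 1 Introduction

In this paper, we ask how much information a controller needs to stabilize a linear stochastic system, and whether this amount depends on the filtration available to it.

Guo, Yu and Zhang [8] asked whether the filtered probability space affects the observability and stabilizability of a system with constant coefficients. They found that it does not, and they characterized stabilizability by a null controllability property on a finite horizon. Guo and Yu [7] completed a time-shift argument of [8] and extended the invariance to Hilbert spaces. Lü and Wang [13] obtained rank criteria for controllability. In these works the controller always has the whole Brownian filtration, so the spaces being compared carry the same information. We compare filtrations that carry different information, by measuring how many symbols per unit time must be added to each before stabilization becomes possible.

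Without multiplicative noise, the answer is the data-rate theorem [17, 18, 22] (see also [4]). The decay exponent $\gamma$ requires the rate $\sum_j(\operatorname{Re}\lambda_j+\gamma)^+$, where the $\lambda_j$ are the eigenvalues of the drift. Scalar systems with random or uncertain gains are treated in [14, 16]. For bounded parametric uncertainty, [21] gives a necessary condition and a sufficient condition, which meet for scalar plants. Kostina, Peres, Ranade and Sellke [11] showed that some finite rate suffices for a scalar discrete-time system with an unbounded random gain. Berger and Jungers [1] expressed the worst-case rate for switched systems with a known switching signal through exterior powers. We know of no exact mean-square rate for vector Itô systems with multiplicative noise.

Our contributions are as follows.

a) For every system, we find the minimal rate when the controller observes the noise. It is the number $h(\gamma)$ in (2.2) if the system is feedback stabilizable with exponent $\gamma$, and it is infinite otherwise. This is a mean-square counterpart of [1].

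b) For every system, we find the minimal rate when the controller sees only the channel but the encoder may look ahead. It is again $h(\gamma)$ when finite, and finiteness is now decided by a Kalman decomposition.

c) When the controller sees only the channel and the encoder is causal, we show that the rate is finite exactly for stabilizable systems. We bound it from below by a spectral gap. Under hypothesis (H) of Section 3, it lies between $h(\gamma)$ and $nh(\gamma)$, and it equals $h(\gamma)$ for all $\gamma$ exactly in the amenable case. We obtain closed formulas in that case and for a fully actuated isotropic model, which attains the factor $n$.

The exact rate in c) for a general system is not determined here.

Section 2 collects preliminaries, and Section 3 formulates the problem and states the results. They are proved in Sections 4 and 5. The Appendix proves a spectral gap lemma.

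**Notations.** We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$ and $\|\cdot\|$ for operator norms and for the norm of $L^2(\mathbb R^n)$. The singular values of a matrix $\Psi$ are $\sigma_1\ge\dots\ge\sigma_n$, and $\omega_k(\Psi):=\sigma_1\cdots\sigma_k=\|\wedge^k\Psi\|$. The letter $c$ denotes positive constants that may change from line to line.

Fix a filtered probability space $\mathfrak T=(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions. It carries a $d$-dimensional $\{\mathcal F_t\}$-Brownian motion $w$ and a random vector $x_0$, uniform on $\mathbb B$ and independent of $\mathcal F_\infty$. The filtration need not be generated by $w$. The system is
$$
dx=(Ax+Bu)\,dt+\sum_{i=1}^d(C_ix+D_iu)\,dw^i,\qquad x(0)=x_0, \tag{1.1}
$$
with $A,C_i\in\mathbb R^{n\times n}$ and $B,D_i\in\mathbb R^{n\times m}$. Put $A_0:=A-\frac12\sum_iC_i^2$. Let $\Phi(t,s)$ be the fundamental matrix of (1.1) with $u=0$, and let $\Phi(t):=\Phi(t,0)$. Its increments are independent and stationary, all moments of $\|\Phi(t)^{\pm1}\|$ grow at most exponentially, and
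$$
\det\Phi(t)=\exp\Big(t\operatorname{tr}A_0+\sum_i(\operatorname{tr}C_i)\,w^i(t)\Big). \tag{1.2}
$$

## 2 Preliminaries

### 2.1 Volume exponents and coverings

Set $h_0:=0$ and
$$
h_k:=\frac k2\lim_{t\to\infty}\frac1t\log E\,\omega_k(\Phi(t))^{2/k},\qquad 1\le k\le n. \tag{2.1}
$$
The expectation is submultiplicative in $t$, so the limit exists and equals the infimum over $t>0$. It is independent of the basis, and it is finite because $\omega_k^{1/k}\ge\omega_n^{1/n}$. By (1.2),
$$
h_n=\operatorname{tr}A_0+\frac1n\sum_i(\operatorname{tr}C_i)^2 .
$$
For $\gamma\in\mathbb R$, define
$$
h(\gamma):=\max_{0\le k\le n}(h_k+k\gamma). \tag{2.2}
$$
In particular, $h(\gamma)=h_n+n\gamma$ for all large $\gamma$.

**Lemma 2.1.** *Let $q_1,\dots,q_n,\rho>0$ and $M\in\mathbb N^+$ satisfy $\prod_{i:q_i>\rho}(q_i/\rho)\le M$. Then the box $\prod_i[-q_i,q_i]$ contains a set of at most $M$ points such that every point of the box is within $2\sqrt n\rho$ of this set.*

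*Proof.* Divide the $i$-th side into $\max\{1,\lfloor q_i/\rho\rfloor\}$ equal parts, each of length at most $4\rho$. Take the centers of the cells. ∎

For an invertible matrix $\Psi$, the number
$$
\rho(\Psi,M):=\max_{1\le k\le n}\big(\omega_k(\Psi)/M\big)^{1/k}\le\|\Psi\|
$$
satisfies the hypothesis of Lemma 2.1 with $q_i=\sigma_i$. If $h(0)<R'<R$, then $E\,\omega_k(\Phi(t))^{2/k}\le ce^{2R'T/k}$ for $t\le T$. Hence
$$
\lim_{T\to\infty}\ \sup_{0\le t\le T}E\,\rho\big(\Phi(t),\lceil e^{RT}\rceil\big)^2=0\qquad\text{for every }R>h(0). \tag{2.3}
$$

### 2.2 Amenability and a unitary representation

**Definition 2.2.** The pair $[A,C]$ is *amenable* if, in some basis, $A_0,C_1,\dots,C_d$ are block upper triangular with common block sizes $n_1,\dots,n_r$, and each diagonal block is a multiple of the identity plus a skew-symmetric matrix. We denote the multiples in the $j$-th block by $a_j$ for $A_0$, and by $\mathbf b_j\in\mathbb R^d$ for $(C_1,\dots,C_d)$.

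This is the matrix form of amenability of the Lie algebra generated by $A_0,C_1,\dots,C_d$, that is, of compactness of its Levi factor. It holds for commuting and for triangular coefficients. Only the matrix form is used below.

For an invertible affine map $g$ with linear part $L$, let
$$
\pi(g)\psi:=|\det L|^{-1/2}\,\psi\circ g^{-1}.
$$
This is a unitary operator on $L^2(\mathbb R^n)$. The group $\pi(e^{-tC_i})$ has the skew-adjoint generator $\mathsf C_i=(C_ix)\cdot\nabla+\frac12\operatorname{tr}C_i$. Define the *spectral gap of the noise* by
$$
\beta:=\inf\Big\{\sum_i\|\mathsf C_i\psi\|^2:\ \psi\in\bigcap_i\operatorname{Dom}\mathsf C_i,\ \|\psi\|=1\Big\}.
$$
The next lemma collects domination inequalities of a familiar kind.

**Lemma 2.3.** *Let $g$ be a random invertible affine map with linear part $L$.*

*(i) $\|E\pi(g)\|\le\|E\pi(L)\|$.*

*(ii) If $L$ is block upper triangular with fixed block sizes, then $\|E\pi(L)\|\le\|E\pi(L_j)\|$ for each diagonal block $L_j$.*

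*(iii) If $v_1,\dots,v_d\in\mathbb R^n$, and $\psi$ is smooth with $\psi,(1+|x|)\nabla\psi\in L^2$, then $\sum_i\|(\mathsf C_i+v_i\cdot\nabla)\psi\|^2\ge\beta\|\psi\|^2$.*

*Proof.* Let $\psi^\sharp$ be the function whose Fourier transform is $|\hat\psi|$. The map $\psi\mapsto\psi^\sharp$ preserves norms, does not increase distances, and satisfies $(\pi(g)\psi)^\sharp=\pi(L)\psi^\sharp$. The triangle inequality on the Fourier side gives $\|E\pi(g)\psi\|\le\|E\pi(L)\psi^\sharp\|$, which proves (i).

For (iii), apply these properties to the flow of $-(C_ix+v_i)$. They give
$$
\|\pi(e^{-tC_i})\psi^\sharp-\psi^\sharp\|\le|t|\,\|(\mathsf C_i+v_i\cdot\nabla)\psi\| .
$$
So $\psi^\sharp\in\operatorname{Dom}\mathsf C_i$ and $\|\mathsf C_i\psi^\sharp\|\le\|(\mathsf C_i+v_i\cdot\nabla)\psi\|$.

For (ii), it suffices to treat two blocks. Write $x=(x',x'')$ and put $\psi^\flat(x''):=\|\psi(\cdot,x'')\|$. Then $(\pi(L)\psi)^\flat=\pi(L_2)\psi^\flat$, and Minkowski's inequality gives the claim for $L_2$. The Fourier transform intertwines $\pi(L)$ with $\pi(L^{-\top})$, in which the two blocks have exchanged roles. This gives the claim for $L_1$. ∎

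**Lemma 2.4.** *Suppose that $[A,C]$ is not amenable. Then $\|\widetilde E\pi(\Phi(\tau))\|<1$ for every $\tau>0$ and every probability $\widetilde{\mathbb P}$ equivalent to $\mathbb P$.*

This is in the spirit of Kesten's criterion [9]. The proof, given in the Appendix, uses Furstenberg's argument with invariant measures on projective space [6].

## 3 Control problem and main results

### 3.1 Codes and the invariant rate

A *code* consists of the following data:

- deterministic times $0=t_0<t_1<\cdots$ tending to infinity;
- integers $M_j\ge1$, and $\sigma(x_0)\vee\mathcal F_\infty$-measurable symbols $s_j\in\{1,\dots,M_j\}$;
- for each possible word $\mathbf s$ of length $j+1$, a square-integrable $\{\mathcal F_t\}$-progressive control $u^{\mathbf s}$ on $[t_j,t_{j+1})$.

On $[t_j,t_{j+1})$ the controller applies $u=u^{(s_0,\dots,s_j)}$. The *rate* of the code, in nats per unit time, is
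$$
\limsup_{t\to\infty}\frac1t\log N(t),\qquad N(t):=\prod_{t_j\le t}M_j .
$$
Let $z^{\mathbf s}$ solve (1.1) from the initial value $0$, under the controls attached to the successive prefixes of $\mathbf s$. The state is
$$
x(t)=\Phi(t)x_0+z^{\mathbf s}(t)\quad\text{on }\{(s_0,\dots,s_j)=\mathbf s\},\qquad t\in[t_j,t_{j+1}]. \tag{3.1}
$$
The code is *causal* if each $s_j$ is $\sigma(x_0)\vee\mathcal F_{t_j}$-measurable. In that case (3.1) is the usual solution of (1.1). Otherwise we take (3.1) as the definition of the state. The code is *$\gamma$-stabilizing* if
$$
E\int_0^\infty e^{2\gamma t}\big(|x(t)|^2+|u(t)|^2\big)\,dt<\infty. \tag{3.2}
$$
The system is *$\gamma$-stabilizable* if (3.2) holds for some constant feedback $u=Fx$. For $\gamma=0$ this is the feedback stabilizability considered in [8].

**Definition 3.1.** Each of the following numbers is the infimum of the rates of the $\gamma$-stabilizing codes in the indicated class, with $\inf\emptyset=+\infty$.

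(i) $\mathcal R_{\rm side}(\gamma)$: all causal codes. The controller has $\{\mathcal F_t\}$ as side information.

(ii) $\mathcal R_{\rm ahead}(\gamma)$: codes with deterministic $u^{\mathbf s}$ such that, for some finite $L$, each $s_j$ is $\sigma(x_0)\vee\mathcal F_{t_j+L}$-measurable.

(iii) $\mathcal R_{\rm blind}(\gamma)$: causal codes with deterministic $u^{\mathbf s}$. We call these codes *blind*.

In (ii) and (iii), the controller's filtration is generated by the symbols alone.

Let $\mathcal K$ be the smallest subspace that contains the ranges of $B,D_1,\dots,D_d$ and is invariant under $A,C_1,\dots,C_d$. Let $\bar\Phi$ be the flow induced by $\Phi$ on $\mathbb R^n/\mathcal K$. The first main result is the following.

**Theorem 3.2.** *Let $\gamma\in\mathbb R$.*

*(i) If (1.1) is $\gamma$-stabilizable, then $\mathcal R_{\rm side}(\gamma)=h(\gamma)$. Otherwise $\mathcal R_{\rm side}(\gamma)=+\infty$.*

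*(ii) If $E\int_0^\infty e^{2\gamma t}\|\bar\Phi(t)\|^2dt<\infty$, in particular if $\mathcal K=\mathbb R^n$, then $\mathcal R_{\rm ahead}(\gamma)=h(\gamma)$. Otherwise $\mathcal R_{\rm ahead}(\gamma)=+\infty$.*

**Remark 3.3.** Both rates are independent of $\mathfrak T$, and their finite value is independent of $B$ and $D$. For $C=0$, formula (2.2) reduces to $\sum_j(\operatorname{Re}\lambda_j+\gamma)^+$. Part (ii) covers systems that no adapted control stabilizes, such as $dx=x\,dt+u\,dw$. In our construction the look-ahead grows as the rate approaches $h(\gamma)$.

### 3.2 Blind codes

**Theorem 3.4.** *For every system (1.1) and every $\gamma\in\mathbb R$, the following hold.*

*(i) $\mathcal R_{\rm blind}(\gamma)<\infty$ if and only if (1.1) is $\gamma$-stabilizable.*

*(ii) $\displaystyle\mathcal R_{\rm blind}(\gamma)\ge\max\Big\{h(\gamma),\ h_n+n\gamma+\frac{2(n+2)}n\,\beta\Big\}$.*

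*(iii) If $[A,C]$ is not amenable, then $\mathcal R_{\rm blind}(\gamma)>h_n+n\gamma$. In particular, $\mathcal R_{\rm blind}(\gamma)>h(\gamma)$ for all large $\gamma$.*

Part (iii) does not require $\beta>0$. For the upper bounds, we assume that a known state can be removed while exciting little noise.

**(H)** For every $\zeta\in\mathbb R^n$ and $\varepsilon>0$, there is $v\in L^2(0,1;\mathbb R^m)$ such that the solution of $\dot z=Az+Bv$, $z(0)=\zeta$, satisfies
$$
z(1)=0,\qquad \int_0^1\sum_i|C_iz+D_iv|^2dt\le\varepsilon .
$$

This holds if $D=0$ and $\operatorname{rank}B=n$, since one can move quickly to $0$ along a segment. It holds if $C=D=0$ and $(A,B)$ is controllable. It also holds for the oscillator $\ddot y=(a+b\dot w)y+u$, which can be brought to rest in an arbitrarily short time with $y$ bounded. For $b\neq0$, this oscillator is not amenable.

**Theorem 3.5.** *Assume (H). Then, for every $\gamma\in\mathbb R$,*
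$$
\mathcal R_{\rm side}(\gamma)=h(\gamma)\le\mathcal R_{\rm blind}(\gamma)\le n(h_1+\gamma)^+\le n\,h(\gamma). \tag{3.3}
$$
*Moreover, the following statements are equivalent:*

*(i) $\mathcal R_{\rm blind}(\gamma)=\mathcal R_{\rm side}(\gamma)$ for every $\gamma\in\mathbb R$.*

*(ii) $[A,C]$ is amenable.*

*When they hold,*
$$
\mathcal R_{\rm blind}(\gamma)=\max_{S\subset\{1,\dots,r\}}\Bigg\{\sum_{j\in S}n_j(a_j+\gamma)+\frac{\big|\sum_{j\in S}n_j\mathbf b_j\big|^2}{\sum_{j\in S}n_j}\Bigg\}, \tag{3.4}
$$
*where the empty set contributes $0$.*

For example, the blind rate of $dx=(ax+u)dt+bx\,dw$ is $(a+\gamma+b^2/2)^+$. The next result shows that the factor $n$ in (3.3) and the coefficient of $\beta$ in Theorem 3.4 are sharp.

**Corollary 3.6.** *Let $W$ be an $n\times n$ matrix of independent Brownian motions, let $a,b\in\mathbb R$, and consider*
$$
dx=(ax+u)\,dt+b\,dW\,x,\qquad u\in\mathbb R^n .
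$$
*With $\lambda:=a+\gamma+nb^2/2$,*
$$
\mathcal R_{\rm side}(\gamma)=\max_{1\le k\le n}\Big(k\lambda-\frac{b^2}2(k-1)(k+2)\Big)^+,\qquad \mathcal R_{\rm blind}(\gamma)=n\lambda^+ .
$$
*The ratio of the two rates is $n$ when $0<\lambda\le2b^2$.*

Without (H), the ratio is unbounded even among scalar systems, all of which are amenable.

**Proposition 3.7.** *For the scalar system $dx=(ax+u)dt+bu\,dw$ with $0<2ab^2<1$, one has $\mathcal R_{\rm side}(0)=a$ and $\mathcal R_{\rm blind}(0)\ge a/(1-2ab^2)$.*

Multiplying $x$ and $u$ by $e^{\gamma t}$ replaces $A$ by $A+\gamma I$ and $h_k$ by $h_k+k\gamma$. It leaves $\mathcal K$, $\beta$, amenability and (H) unchanged. We may therefore take $\gamma=0$ when proving each bound.

## 4 The proof of Theorem 3.2

We first reduce the construction of codes to a finite horizon. This is a version, with finitely many controls, of the passage from $\delta$-null controllability to stabilizability in [8]. Large values of the state are handled by adaptive zooming, as in [3, 11, 18].

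A *block* of length $T$ is a code on $[0,T)$ with deterministic controls, started from an arbitrary initial value $\xi$. Its symbols are Borel functions of $\xi$ and $w|_{[0,T]}$. It is causal if the symbol sent at time $t$ depends only on $\xi$ and $w|_{[0,t]}$. Its terminal state is denoted by $x^\xi(T)$.

**Lemma 4.1.** *Suppose that a block of length $T$ has $N$ words and that, for some Euclidean norm and some $Q\ge1$,*
$$
\sup_{|\xi|\le1}E|x^\xi(T)|^2\le\frac1{32},\qquad \sup_{|\xi|\le1}E|x^\xi(T)|^4\le Q,\qquad E\|\Phi(T)\|^4\le Q .
$$
*Then there is a $0$-stabilizing code with deterministic controls, look-ahead at most $T$, and rate at most*
$$
T^{-1}\log\big(N(2\log_2Q+14)\big).
$$
*If the block is causal, this code is blind.*

*Proof.* Let $J:=\lceil\log_2Q\rceil+3$ and $y_j:=x(jT)$. We define scales $\ell_j$, starting from a constant $\ell_0\ge|x_0|$. Call $j$ *normal* if $|y_j|\le\ell_j$.

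If $j$ is normal, run the block on $[jT,(j+1)T)$ with $\xi=y_j/\ell_j$ and with its controls multiplied by $\ell_j$. Then set $\ell_{j+1}=2^i\ell_j$, where $i$ is the least integer in $[-2,J]$ with $|y_{j+1}|\le2^i\ell_j$. If there is none, take $i=J$. If $j$ is not normal, apply $u=0$ and set $\ell_{j+1}=2\sqrt Q\,\ell_j$.

At each time $jT$, the encoder also reports the latest $i$ and whether $j$ is normal. This takes at most $2(J+3)\le2\log_2Q+14$ values, and it makes $\ell_j$ a function of the symbols.

Put $V_j:=\ell_j^2$ if $j$ is normal, and $V_j:=16Q|y_j|^4/\ell_j^2$ otherwise. Then $V_j\ge\max\{\ell_j^2,|y_j|^2\}$. Let $E_j$ be the conditional expectation given $\sigma(x_0)\vee\mathcal F_{jT}$. If $j$ is normal,
$$
E_jV_{j+1}\le\frac{\ell_j^2}{16}+4E_j|y_{j+1}|^2+\frac{16Q\,E_j|y_{j+1}|^4}{4^J\ell_j^2}\le\Big(\frac1{16}+\frac18+\frac14\Big)\ell_j^2\le\frac{V_j}2 .
$$
If $j$ is not normal,
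$$
E_jV_{j+1}\le4Q\ell_j^2+\frac{16Q\cdot Q|y_j|^4}{4Q\ell_j^2}\le\frac{V_j}2 .
$$
Hence $EV_j\le2^{-j}\ell_0^2$. The block uses finitely many controls, so
$$
E_j\int_{jT}^{(j+1)T}(|x|^2+|u|^2)\,dt\le c\,(|y_j|^2+\ell_j^2)\le cV_j .
$$
Summing over $j$ gives (3.2). ∎

**Proof of Theorem 3.2.** The proof has five steps.

**Step 1: Every $0$-stabilizing code has rate at least $h(0)$.** Fix $t$ and $k\ge1$, and condition on $\mathcal F_\infty$. This fixes $\Phi(t)$ and the $N(t)$ vectors $z^{\mathbf s}(t)$, while $x_0$ remains uniform. The inequality $|\Phi(t)x_0+z|\le r$ confines $k$ orthonormal coordinates of $x_0$ to intervals of lengths $2r/\sigma_1,\dots,2r/\sigma_k$. By (3.1),
$$
\mathbb P\big(|x(t)|\le r\mid\mathcal F_\infty\big)\le cN(t)\,r^k/\omega_k(\Phi(t)).
$$
Choose $r$ so that the right side equals $1/2$. Then
$$
E|x(t)|^2\ge cN(t)^{-2/k}E\,\omega_k(\Phi(t))^{2/k}\ge cN(t)^{-2/k}e^{2h_kt/k}.
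$$
By (3.2), $E|x(t)|^2\le1$ along a sequence $t\to\infty$. So the rate is at least $h_k$.

**Step 2: The conditions in (i) and (ii) are necessary.** Suppose that a causal code is $0$-stabilizing. Let $P_T$ be the initial value of the Riccati solution for the cost $E\int_0^T(|x|^2+|u|^2)dt$ (see [23, Chapter 6]). Since $w$ is a Brownian motion for $\sigma(x_0)\vee\mathcal F_t$, completion of squares bounds $E\langle P_Tx_0,x_0\rangle$ by the integral in (3.2). Thus $P_T$ increases to a positive definite solution $P$ of the algebraic Riccati equation. The associated gain $F$ satisfies
$$
P(A+BF)+(A+BF)^\top P+\sum_i(C_i+D_iF)^\top P(C_i+D_iF)=-I-F^\top F,
$$
so it is stabilizing.

For any code, $z^{\mathbf s}(t)\in\mathcal K$. The image of $x(t)$ in $\mathbb R^n/\mathcal K$ therefore evolves freely, from an independent initial value with nondegenerate covariance. Hence (3.2) implies the condition in (ii).

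**Step 3: Completion of (i).** Let $F$ be stabilizing, let $R>h(0)$, and put $M:=\lceil e^{RT}\rceil$. By (2.3), for large $T$,
$$
\delta:=4nE\rho(\Phi(T),M)^2<1 .
$$
The controller keeps a process $\hat x$, with $\hat x(0)=0$, and applies $u=F\hat x$. Between the times $jT$, the process $\hat x$ solves (1.1) with this control. So $e:=x-\hat x$ evolves by $\Phi$.

Let $\ell_0=1$ and $\Psi_j:=\Phi((j+1)T,jT)$, and suppose that $|e(jT)|\le\ell_j$. Then $e((j+1)T-)$ lies in the ellipsoid $\ell_j\Psi_j\mathbb B$. Lemma 2.1, applied along its principal axes, gives $M$ points that approximate the ellipsoid within
$$
\ell_{j+1}:=2\sqrt n\,\rho(\Psi_j,M)\,\ell_j .
$$
They can be chosen as Borel functions of $(\ell_j,\Psi_j)$, so the controller knows them. The encoder names the nearest point, and the controller adds it to $\hat x$. Then $|e((j+1)T)|\le\ell_{j+1}$.

By independence, $E\ell_j^2=\delta^j$, so $E\int_0^\infty|e|^2dt<\infty$. Since $u=Fx-Fe$, Itô's formula for a quadratic Lyapunov function of the closed loop gives (3.2). The rate is $T^{-1}\log M$, which tends to $R$. This proves (i).

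**Step 4: If $\mathcal K=\mathbb R^n$, deterministic controls reach every direction almost surely.** Put
$$
Z(t):=\int_0^t\Phi(s)^{-1}\Big(B-\sum_iC_iD_i\Big)ds+\sum_i\int_0^t\Phi(s)^{-1}D_i\,dw^i .
$$
The control $v1_{[0,r]}$ takes $\xi$ to $\Phi(t)(\xi+Z(r)v)$ at each time $t\ge r$. Let $\mathcal S_t$ be the span of the ranges of $Z(r)$, $r\le t$. We show that $\mathcal S_1=\mathbb R^n$ almost surely, by the zero-one argument used for Hörmander's theorem (see [20, Section 2.3]).

The space $\bigcap_{t>0}\mathcal S_t$ is deterministic by Blumenthal's law, and it equals $\mathcal S_t$ for small $t$. Let $\eta$ be orthogonal to it. Then $\eta^\top Z=0$ up to a stopping time $\tau>0$. Define
$$
\mathcal Y:=\{y:\ \eta^\top\Phi(t)^{-1}y=0\text{ for all }t<\tau,\text{ a.s.}\}.
$$
An Itô process that vanishes on $[0,\tau)$ has zero drift and zero diffusion there. Apply this to $\eta^\top Z$ and to $\eta^\top\Phi^{-1}y$. It follows that $\mathcal Y$ contains the ranges of the $D_i$ and of $B-\sum_iC_iD_i$, and that $\mathcal Y$ is invariant under the $C_i$ and $A-\sum_iC_i^2$. Hence $\mathcal Y\supset\mathcal K=\mathbb R^n$, and taking $t=0$ gives $\eta=0$.

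By continuity of $Z$ and dominated convergence, there are $r_1,\dots,r_l\in(0,1]$ and $K\geq1$ with the following property. If $G:=[Z(r_1),\dots,Z(r_l)]$ and $\Gamma:=\{K^{-1}I\le GG^\top\le KI\}$, then
$$
E\big[(1\vee\|\Phi(1)\|)^2;\ \Gamma^c\big]\le\tfrac12. \tag{4.1}
$$

**Step 5: Completion of (ii).** First let $\mathcal K=\mathbb R^n$. Take $R>h(0)$, a large integer $T$, and $M=\lceil e^{RT}\rceil$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^{ml}$. On $\Gamma$, the image of $\mu$ under $G$ has a density bounded below on $2\mathbb B$ by a constant.

For invertible $\Psi$ and $\rho=\rho(\Psi,M)$, the set $\{e\in\mathbb B:|\Psi e|\le\rho\}$ contains an ellipsoid with semi-axes $\min\{1,\rho/\sigma_i\}$. Its volume is therefore at least $c/M$. Consequently, on $\Gamma$,
$$
\mu\{v:\ |\Psi(y+Gv)|\le\rho(\Psi,M)\}\ge c/M\qquad\text{for all }y\in\mathbb B\text{ and all invertible }\Psi. \tag{4.2}
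$$

We use the $\varepsilon$-net theorem [15, Theorem 10.2.4]. For a probability measure and a family of measurable sets of finite VC dimension, it provides a set of $O(\varepsilon^{-1}\log\varepsilon^{-1})$ points that meets every member of measure at least $\varepsilon$. Sublevel sets of quadratic polynomials form such a family. So one deterministic set $\mathcal V\subset\mathbb R^{ml}$, with at most $cM\log M$ points, meets all the sets in (4.2).

Let $G_j,\Gamma_j$ be the analogues of $G,\Gamma$ on $[j,j+1]$. At time $0$, the encoder finds the first $j<T$ for which $\Gamma_j$ occurs, and the least integer $i\ge0$ with $2^i\ge\|\Phi(j)\|$. If there is no such $j$, or if $i>T^2$, it orders $u=0$. Otherwise it sends $(j,i,v)$, where $v=(v_1,\dots,v_l)\in\mathcal V$ satisfies
$$
\big|\Phi(T,j)\big(2^{-i}\Phi(j)\xi+G_jv\big)\big|\le\rho(\Phi(T,j),M).
$$
The controller applies $u=2^i\sum_qv_q1_{[j,j+r_q]}$, and then
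$$
|x^\xi(T)|\le2\,(1\vee\|\Phi(j)\|)\,\rho(\Phi(T,j),M).
$$
By (4.1) and independence,
$$
E|x^\xi(T)|^2\le4\sum_{j<T}2^{-j}E\rho(\Phi(T-j),M)^2+2^{-T}+E\Big[\|\Phi(T)\|^2;\ \max_{j<T}\|\Phi(j)\|>2^{T^2}\Big].
$$
This tends to $0$ uniformly in $\xi\in\mathbb B$, by (2.3) and the exponential moment bounds. The fourth moments are at most $e^{cT}$, and the block has at most $cT^4M$ words. Lemma 4.1 gives stabilizing codes of rate at most $R+o(1)$.

For general $\mathcal K$, write $\xi=(\xi',\xi'')$ in a basis adapted to $\mathcal K$. The exponents (2.1) of the system restricted to $\mathcal K$ do not exceed those of (1.1). Run the block of the restricted system with initial value $\xi'$. The terminal state of (1.1) is that of the restricted block plus $\Phi(T)(0,\xi'')$.

Given $T$, rescale the second group of basis vectors so that the off-diagonal block of $\Phi(T)$ has fourth moment at most $1/T$. The diagonal blocks are unchanged. The hypothesis in (ii) gives $E\|\bar\Phi(T)\|^2\to0$, because second moments solve a linear differential equation. So Lemma 4.1 applies as before. ∎

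## 5 The proofs of the results on blind codes

### 5.1 The proof of Theorem 3.4

Nair and Evans [18] derive lower bounds from the entropy power of the conditional law of the state. We use a Rényi entropy instead, and let its order decrease to $n/(n+2)$, the exponent familiar from fixed-rate quantization. Estimate (5.3) below is an analogue of Ledrappier's inequality between entropy and the bottom of the spectrum [12].

Fix $\alpha\in(\frac n{n+2},1)$, and put
$$
p:=\frac{1-\alpha}\alpha,\qquad \mu_\alpha:=\operatorname{tr}A_0+\frac p2\sum_i(\operatorname{tr}C_i)^2,\qquad \mathcal I(f):=\int f^\alpha dx\quad(f\ge0).
$$
Then $\mu_\alpha\to h_n$ as $\alpha\downarrow n/(n+2)$. Since $2\alpha/(1-\alpha)>n$, Hölder's inequality gives
$$
\mathcal I(f)\le c\Big(\int(1+|x|^2)f\,dx\Big)^\alpha. \tag{5.1}
$$
For $\tau>0$, let $\widetilde{\mathbb P}$ have density proportional to $(\det\Phi(\tau))^p$, and set $\kappa_\alpha(\tau):=\|\widetilde E\pi(\Phi(\tau))\|\le1$.

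**Lemma 5.1.** *Let $g$ be the random affine solution map of (1.1) on $[0,\tau]$ under a deterministic square-integrable control. Let $f\ge0$ belong to $L^1((1+|x|^2)dx)$, and let $g_*f$ be the density of the image of $f\,dx$. Then*
$$
\mathcal I(Eg_*f)\ge\big(e^{\mu_\alpha\tau}\kappa_\alpha(\tau)^{-2}\big)^{1-\alpha}\,\mathcal I(f), \tag{5.2}
$$
$$
\mathcal I(Eg_*f)\ge e^{(1-\alpha)(\mu_\alpha+2\beta/\alpha)\tau}\,\mathcal I(f). \tag{5.3}
$$

*Proof.* Normalize so that $\mathcal I(f)=1$, and put $Y:=\pi(g)f^{\alpha/2}$. Then $\|Y\|=1$ and $g_*f=(\det\Phi(\tau))^pY^{2/\alpha}$. By (1.2),
$$
\mathcal I(Eg_*f)=e^{(1-\alpha)\mu_\alpha\tau}\int(\widetilde EY^{2/\alpha})^\alpha dx .
$$
Let $\theta:=(1-\alpha)/(2-\alpha)$. Hölder's inequality, first in $\widetilde E$ and then in $x$, gives
$$
1=\int\widetilde EY^2dx\le\int(\widetilde EY)^{2\theta}(\widetilde EY^{2/\alpha})^{\alpha(1-\theta)}dx\le\|\widetilde EY\|^{2\theta}\Big(\int(\widetilde EY^{2/\alpha})^\alpha dx\Big)^{1-\theta}.
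$$
By Lemma 2.3(i), $\|\widetilde EY\|\le\kappa_\alpha(\tau)$. Since $\theta/(1-\theta)=1-\alpha$, this proves (5.2).

Both sides of (5.3) are continuous on $L^1((1+|x|^2)dx)$, by (5.1) and the inequality $|\mathcal I(f)-\mathcal I(f')|\le\mathcal I(|f-f'|)$. We may therefore assume that
$$
f=\varphi+\varepsilon(1+|x|^2)^{-n-2},\qquad 0\le\varphi\in C_c^\infty,\quad\varepsilon>0 .
$$
Let $g_t$ be the solution map on $[0,t]$ and $f_t:=E(g_t)_*f$. The coefficients of $g_t^{\pm1}$ have moments of all orders. Hence, uniformly for $t\le\tau$,
$$
f_t\asymp(1+|x|^2)^{-n-2},\qquad |\nabla^jf_t|\le c(1+|x|)^{-j}f_t\quad(j=1,2).
$$
These bounds justify the differentiation and the integrations by parts below.

Put $X_i:=(C_ix+D_iu(t))\cdot\nabla$ for $i\ge1$, and $X_0:=\big(A_0x+(B-\frac12\sum_iC_iD_i)u(t)\big)\cdot\nabla$. The Fokker–Planck equation is
$$
\partial_tf_t=-(X_0+\operatorname{tr}A_0)f_t+\frac12\sum_i(X_i+\operatorname{tr}C_i)^2f_t .
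$$
Let $\psi:=f_t^{\alpha/2}$. The operator $X_i+\frac12\operatorname{tr}C_i$ is skew-symmetric, so for almost every $t$,
$$
\begin{aligned}
\frac1{1-\alpha}\frac d{dt}\mathcal I(f_t)
&=(\operatorname{tr}A_0)\|\psi\|^2+\frac\alpha2\sum_i\int f_t^{\alpha-2}(X_if_t)\big(X_if_t+(\operatorname{tr}C_i)f_t\big)dx\\
&=(\operatorname{tr}A_0)\|\psi\|^2+\sum_i\Big(\frac2\alpha\|X_i\psi\|^2-\frac{(\operatorname{tr}C_i)^2}2\|\psi\|^2\Big)\\
&=\mu_\alpha\|\psi\|^2+\frac2\alpha\sum_i\big\|(X_i+\tfrac12\operatorname{tr}C_i)\psi\big\|^2 .
\end{aligned}
$$
By Lemma 2.3(iii), this is at least $(\mu_\alpha+2\beta/\alpha)\mathcal I(f_t)$. Integration gives (5.3). ∎

**Proof of Theorem 3.4.**

**Step 1: The proof of (i).** Necessity follows from Theorem 3.2(i). Conversely, let $F$ be stabilizing, with closed-loop fundamental matrix $\Phi_F$. Choose $T$ with $E\|\Phi_F(T)\|^2\le1/64$.

Approximate $F\Phi_F$ in $L^2(\Omega\times(0,T))$ by a step process $U$ with finitely many values, adapted to the natural filtration of $w$. At time $0$, the encoder sends the point $\xi'$ nearest to $\xi$ in a finite net of $\mathbb B$. At the start of each step, it sends the value of $U$. The controller applies $U(t)\xi'$.

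As the two approximations are refined, $x^\xi(T)\to\Phi_F(T)\xi$ in $L^2$, uniformly on $\mathbb B$. Each such block has bounded controls, hence bounded fourth moments. Lemma 4.1 gives a blind code of finite rate.

**Step 2: The proof of (ii).** The bound by $h(0)$ was proved in Section 4. Consider a blind $0$-stabilizing code of rate $R$. For each word $\mathbf s$ available at time $t$, let $f_{\mathbf s,t}$ be the density of the measure
$$
\mathbb P(x(t)\in\cdot\,,\ \mathbf s\text{ has been sent}),
$$
and put $\mathcal Q(t):=\sum_{\mathbf s}\mathcal I(f_{\mathbf s,t})$. The following two rules show inductively that these densities exist.

- At a transmission, each density splits into a sum of densities. Since $y\mapsto y^\alpha$ is subadditive, $\mathcal Q$ does not decrease.
- Between transmissions, the control attached to $\mathbf s$ is deterministic. Its solution map $g$ is independent of the current state and of the symbols already sent. So $f_{\mathbf s}$ is replaced by $Eg_*f_{\mathbf s}$.

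The second rule is where blindness is used. By (5.3),
$$
\mathcal Q(t)\ge c\,e^{(1-\alpha)(\mu_\alpha+2\beta/\alpha)t}.
$$
On the other hand, (5.1) and Hölder's inequality over the words give
$$
\mathcal Q(t)\le cN(t)^{1-\alpha}\big(1+E|x(t)|^2\big)^\alpha. \tag{5.4}
$$
Along a sequence $t\to\infty$ with $E|x(t)|^2\le1$, we obtain $R\ge\mu_\alpha+2\beta/\alpha$. Now let $\alpha\downarrow n/(n+2)$.

**Step 3: The proof of (iii).** Put $\bar R:=h_n^++1$ and $\tau:=(\log2)/(3\bar R)$. Suppose that $R<\bar R$. For large $t$, at most $t/(3\tau)$ of the times $t_j\le t$ have $M_j\ge2$. So at least $t/(2\tau)$ of the intervals $(k\tau,(k+1)\tau)\subset[0,t]$ contain no such time.

Apply (5.2) on each of these intervals. On all remaining pieces, apply it with the bound $\kappa_\alpha\le1$. Comparison with (5.4) yields
$$
R\ge\mu_\alpha+\tau^{-1}\log\big(1/\kappa_\alpha(\tau)\big).
$$
As $\alpha\downarrow n/(n+2)$, the measure $\widetilde{\mathbb P}$ converges in total variation to a probability equivalent to $\mathbb P$. By Lemma 2.4, $\kappa_\alpha(\tau)$ therefore converges to some $\kappa<1$. Neither $\tau$ nor $\kappa$ depends on the code, so
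$$
\mathcal R_{\rm blind}(0)\ge\min\{\bar R,\ h_n+\tau^{-1}\log(1/\kappa)\}>h_n .
$$
This completes the proof. ∎

### 5.2 The proof of Theorem 3.5

**Step 1: An upper bound for any block triangular form.** Suppose that $A$ and the $C_i$ are block upper triangular with block sizes $n_1,\dots,n_r$, where $r=1$ is allowed. Let $\Phi_j$ be the diagonal blocks of $\Phi$, and let $\Psi:=\operatorname{diag}(\Phi_1,\dots,\Phi_r)$. For nonempty $S\subset\{1,\dots,r\}$, set
$$
n_S:=\sum_{j\in S}n_j,\qquad \Pi_S(t):=\prod_{j\in S}\|\Phi_j(t)\|^{n_j},\qquad H_S:=\frac{n_S}2\lim_{t\to\infty}\frac1t\log E\,\Pi_S(t)^{2/n_S}.
$$
The limit exists by submultiplicativity. Set also $\Pi_\emptyset:=1$ and $H_\emptyset:=0$. We claim that
$$
\mathcal R_{\rm blind}(0)\le\max_SH_S. \tag{5.5}
$$

Take $R>\max_SH_S$, a large integer $T$, and $M=\lceil e^{RT}\rceil$. Rescale the groups of basis vectors by powers of a small number, so that
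$$
E\|\Phi(t)-\Psi(t)\|^4\le1/T\qquad\text{for }t\in\{1,T\}.
$$
This does not change $\Psi$. Let $q_j$ be the least of $1,2,4,\dots$ that is at least $\|\Phi_j(T)\|$, and put
$$
\rho:=\max_{S\ne\emptyset}\Big(M^{-1}\prod_{j\in S}q_j^{n_j}\Big)^{1/n_S}.
$$
Since $q_j\le2(1\vee\|\Phi_j(T)\|)$,
$$
\rho^2\le4\sum_{S\ne\emptyset}\sum_{S'\subset S}\big(\Pi_{S'}(T)/M\big)^{2/n_S}.
$$
The expectation of each term tends to $0$, by $R>H_{S'}$ and Jensen's inequality, because $n_{S'}\le n_S$. Thus $E\rho^2\to0$.

For $|\xi|\le1$, the vector $\Psi(T)\xi$ lies in the box $\prod_j[-q_j,q_j]^{n_j}$. Lemma 2.1 applies to this box with the above $\rho$. Let $\mathcal Z$ consist of $0$ and of the resulting points for all possible $(q_j)$ with $\max_jq_j\le2^{T^2}$. This is a deterministic set of at most $1+(T^2+1)^nM$ points.

We now define a causal block of length $T+1$. Apply no control on $[0,T]$. At time $T$, send the point $\zeta\in\mathcal Z$ nearest to $\Phi(T)\xi$. The error $e:=\Phi(T)\xi-\zeta$ satisfies $|e|\le\|\Phi(T)\|$ and
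$$
|e|\le\|\Phi(T)-\Psi(T)\|+2\sqrt n\,\rho+\|\Psi(T)\|\,1_{\{\|\Psi(T)\|>2^{T^2}\}} .
$$
Hence $E|e|^2\to0$ and $E|e|^4\le e^{cT}$, uniformly in $\xi$.

On $[T,T+1]$, apply a control $v$ given by (H) for $\zeta$. Start (1.1) from $\zeta$ with this control. Its deviation $y$ from the deterministic trajectory $z$ starts at $0$ and solves
$$
dy=Ay\,dt+\sum_i(C_iy+C_iz+D_iv)\,dw^i .
$$
By the Burkholder and Gronwall inequalities, the fourth moment of $y(T+1)$ is $O(\varepsilon^2)$. Choose $\varepsilon$, after $T$ and the basis, so that this moment is at most $1/T$ for every $\zeta\in\mathcal Z$. By linearity,
$$
x^\xi(T+1)=\Phi(T+1,T)e+y(T+1),
$$
and $\Phi(T+1,T)$ is independent of $e$. For large $T$, Lemma 4.1 therefore applies with $Q=e^{cT}$. It gives blind codes of rate at most $R+o(1)$, which proves (5.5).

**Step 2: Completion of the proof.** With $r=1$, (5.5) reads $\mathcal R_{\rm blind}(0)\le nh_1^+$. In particular, the system is stabilizable, and Theorem 3.2(i) gives (3.3).

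Suppose that $[A,C]$ is amenable. The Stratonovich form of the equation shows that $\Phi_j(t)$ is $e^{a_jt+\mathbf b_j\cdot w(t)}$ times a rotation. Hence
$$
H_S=\sum_{j\in S}n_ja_j+\frac1{n_S}\Big|\sum_{j\in S}n_j\mathbf b_j\Big|^2 .
$$
Moreover, $\Pi_S(t)=\prod_{j\in S}\det\Phi_j(t)$ is a minor of $\Phi(t)$ of order $n_S$, so $H_S\le h_{n_S}$. Therefore
$$
h(0)\le\mathcal R_{\rm blind}(0)\le\max_SH_S\le h(0).
$$
This proves (ii)$\Rightarrow$(i) and (3.4). The implication (i)$\Rightarrow$(ii) follows from Theorem 3.4(iii). ∎

### 5.3 The proofs of Corollary 3.6 and Proposition 3.7

**Proof of Corollary 3.6.** Hypothesis (H) holds. Let $X(t)$ consist of $k$ columns of $\Phi(t)$, and let $O(t)$ be an adapted orthonormal frame of its range. As in Newman [19], Itô's formula gives
$$
d\,\tfrac12\log\det(X^\top X)=\Big(ka+\frac{b^2}2k(n-k-1)\Big)dt+b\operatorname{tr}(O^\top dW\,O).
$$
The martingale part is a Brownian motion with variance $kb^2t$. Also, $\omega_k(\Phi)$ is comparable to the maximum of $\det(X^\top X)^{1/2}$ over the choices of columns. Hence
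$$
h_k+k\gamma=k\lambda-\frac{b^2}2(k-1)(k+2),\qquad 1\le k\le n .
$$
By (3.3), this gives the formula for $\mathcal R_{\rm side}$ and the bound $\mathcal R_{\rm blind}\le n\lambda^+$.

The generators of the noise are $b(x_j\partial_i+\frac12\delta_{ij})$. These operators and $x\cdot\nabla+\frac n2$ are skew-symmetric. So, for a unit vector $\psi$ in their common domain,
$$
\sum_{i,j}\big\|(x_j\partial_i+\tfrac12\delta_{ij})\psi\big\|^2=\int|x|^2|\nabla\psi|^2dx-\frac n4\ge\|x\cdot\nabla\psi\|^2-\frac n4\ge\frac{n(n-1)}4 .
$$
Thus $\beta\ge b^2n(n-1)/4$, and Theorem 3.4(ii) gives $\mathcal R_{\rm blind}\ge n\lambda$. For $0<\lambda\le2b^2$, the maximum defining $\mathcal R_{\rm side}$ is attained at $k=1$. ∎

**Proof of Proposition 3.7.** The feedback $u=-x/b^2$ is stabilizing, so $\mathcal R_{\rm side}(0)=h(0)=a$.

Consider a blind stabilizing code of rate $R$, and put $X:=Ex^2$ and $U:=Eu^2$. Let $Y$ start from the entropy power of $x_0$, solve $Y'=2aY+b^2U$ between transmissions, and be divided by $M_j^2$ at $t_j$. We use three standard facts [5]:

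- Entropy power is superadditive over independent summands.
- Entropy power is at most the variance.
- Conditioning on a symbol with $M$ values lowers differential entropy by at most $\log M$ on average.

With Jensen's inequality, they show that $Y$ is at most the mean conditional variance of $x$ given the symbols. Since $u$ is a function of the symbols,
$$
X'\ge2aX-2\sqrt{(X-Y)U}+b^2U .
$$
Let $\theta:=1-2ab^2$, $q:=Y/X$ and $\Lambda:=(1-\theta^2)\log X+\theta^2\log Y\le\log X$. Minimizing over $U$ gives, between transmissions,
$$
\Lambda'\ge2a-\frac{(1-\theta^2)^2q(1-q)}{b^2\big((1-\theta^2)q+\theta^2\big)}\ge2a-\frac{(1-\theta)^2}{b^2}=2a\theta .
$$
The second inequality is equivalent to $((1+\theta)q-\theta)^2\ge0$. Hence
$$
\log X(t)\ge2a\theta t-2\theta^2\log N(t)-c,
$$
and (3.2) forces $R\ge a/\theta$. ∎

## 6 Appendix: Proof of Lemma 2.4

Put $A_0,C_1,\dots,C_d$ in block triangular form with irreducible diagonal blocks. At least one block has no basis in which all these matrices are scalar plus skew-symmetric. By Lemma 2.3(ii), we may assume that this block is the whole system. Let $\mathfrak g$ be the Lie algebra that the matrices generate. Suppose, for a contradiction, that $\|\widetilde E\pi(\Phi(\tau))\|=1$.

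**Step 1: $[\mathfrak g,\mathfrak g]$ preserves a probability measure on projective space.** Choose unit vectors $\psi_k$ such that $\phi_k:=\widetilde E\pi(\Phi(\tau))\psi_k$ has norm tending to $1$. Then
$$
\widetilde E\|\pi(\Phi(\tau))\psi_k-\phi_k\|^2=1-\|\phi_k\|^2\to0 .
$$
Along a subsequence, this convergence holds almost surely, and the images of $|\psi_k|^2dx$ and $|\phi_k|^2dx$ on projective space converge weakly to probabilities $\nu$ and $\nu'$. Thus $\Phi(\tau)_*\nu=\nu'$ almost surely.

For $t\le\tau$, the measure
$$
\nu_t:=\Phi(t)_*\nu=\big(\Phi(\tau,t)^{-1}\big)_*\nu'
$$
is independent of itself under $\mathbb P$, hence deterministic. Let $\hat A_0,\hat C_i$ be the induced vector fields on projective space. For smooth $\varphi$,
$$
d\nu_t(\varphi)=\nu_t\Big(\hat A_0\varphi+\frac12\sum_i\hat C_i^2\varphi\Big)dt+\sum_i\nu_t(\hat C_i\varphi)\,dw^i .
$$
The martingale part vanishes, so $\nu_t(\hat C_i\varphi)=0$ for all $t\le\tau$ and all $\varphi$. Hence the flow of each $C_i$ preserves $\nu_t$, and $\nu_t=(e^{tA_0})_*\nu$.

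The Lie algebra of the stabilizer of $\nu$ therefore contains $e^{-tA_0}C_ie^{tA_0}$ for $t\in[0,\tau]$, and thus all $(\operatorname{ad}A_0)^jC_i$. These matrices generate an ideal of $\mathfrak g$ of codimension at most one, which contains $[\mathfrak g,\mathfrak g]$.

**Step 2: Completion of the proof.** We use standard structure theory [2, 10]. Since $\mathfrak g$ acts irreducibly, it is the direct sum of its center and the semisimple algebra $[\mathfrak g,\mathfrak g]$. By Schur's lemma, the center lies in $\mathbb RI$, or in $\mathbb RI+\mathbb R\mathsf J$ for a complex structure $\mathsf J$ commuting with $\mathfrak g$.

Suppose that $[\mathfrak g,\mathfrak g]$ is compact. Then, together with $\mathbb R\mathsf J$ if present, it generates a compact group. For an inner product invariant under this group, every element of $\mathfrak g$ is scalar plus skew-symmetric. This was excluded.

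So $[\mathfrak g,\mathfrak g]$ has a noncompact simple ideal $\mathfrak s$. It contains a nonzero nilpotent matrix. The span of its nilpotent elements is an ideal, so $\mathfrak s$ has a basis of nilpotent matrices.

If $Z$ is nilpotent, every orbit of $e^{tZ}$ on projective space converges to a line in $\ker Z$. By Poincaré recurrence, an invariant probability is carried by such lines. By Step 1, $\nu$ is therefore carried by the lines in the common kernel of $\mathfrak s$. This kernel is a proper $\mathfrak g$-invariant subspace, hence zero. This contradicts the fact that $\nu$ is a probability. ∎
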